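\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\zld}{\zeta^{LD}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{Frank-Wolfe Progressive Hedging Converges Linearly from Any Start with $n+2$ Columns per Scenario}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Frank-Wolfe progressive hedging method (FW-PH) of Boland et al.\ computes the Lagrangian dual bound of a stochastic mixed-integer program with one mixed-integer linear program and one convex quadratic program per scenario in each iteration. Its convergence proof gives no rate, keeps every generated column, and requires initial columns that share a first-stage solution. We remove all three limitations. For every fixed penalty and every initialization, the bounds, multipliers and first-stage iterates converge linearly, even if each scenario carries only $n+1$ suitably chosen columns into the next iteration, where $n$ is the number of first-stage variables. The quadratic programs then have at most $n+2$ columns, and we show that $n$ are too few. We also give a rule for adapting one penalty matrix per scenario. With it, the best bound is $\epsilon$-optimal after $O(n^2m\log(1/\epsilon))$ iterations for $m$ scenarios, with no condition number and for arbitrary compact scenario sets, provided that an optimal multiplier of known size exists. Both results cover multi-stage problems.
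\end{abstract}

\section{Introduction}\label{Sec1}

In a stochastic mixed-integer program (SMIP), some decisions have to be fixed before the data are known, others can wait, and both kinds may be discrete. Exact methods for these problems depend on lower bounds that are strong and can be computed one scenario at a time. The standard bound of this kind is the Lagrangian dual bound~\cite{CS}. This paper concerns the Frank-Wolfe progressive hedging method (FW-PH), which Boland, Christiansen, Dandurand, Eberhard, Linderoth, Luedtke and Oliveira~\cite{FWPH} introduced to compute it.

Let $\SC$ be a set of $m$ scenarios with probabilities $p_s>0$. With one copy $x_s\in\reals^n$ of the first-stage variables for each scenario, a two-stage SMIP reads
\[
\min_{x,y}\Big\{\sum_{s\in\SC}p_s(c^\top x_s+q_s^\top y_s) : (x_s,y_s)\in K_s\ \ \forall s\in\SC,\ \ x\in N\Big\}.
\]
As in~\cite{FWPH}, each $K_s$ is a nonempty bounded mixed-integer linear set. The subspace $N\subseteq\reals^{nm}$ consists of the vectors whose $m$ blocks are equal. Our proofs allow $N$ to be any subspace. They therefore apply to multi-stage problems, where $x_s$ collects the decisions of all stages but the last.

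The \emph{column} of a point $(x_s,y_s)\in\conv(K_s)$ is the pair $u_s=(x_s,r_s)$ with $r_s=p_s(c^\top x_s+q_s^\top y_s)$. Let $C_s\subset\reals^{n+1}$ be the set of these columns, and let $C=\prod_sC_s$. For $u=(u_s)_{s\in\SC}$ write $x(u)=(x_s)_{s\in\SC}$ and $r(u)=\sum_sr_s$, and define
\[
\ell_s(u_s,\mu_s):=r_s+\mu_s^\top x_s,\qquad \phi_s(\mu_s):=\min_{u_s\in C_s}\ell_s(u_s,\mu_s).
\]
Put $\ell=\sum_s\ell_s$ and $\phi=\sum_s\phi_s$. Evaluating $\phi_s$ amounts to solving one mixed-integer linear program (MILP) over $K_s$. The Lagrangian dual problem is
\begin{equation}\label{EqDual}
\zld:=\sup\{\phi(\mu):\mu\in N^\perp\}.
\end{equation}
By the minimax theorem,
\begin{equation}\label{EqPrimal}
\zld=\min\{r(u):u\in C,\ x(u)\in N\},
\end{equation}
with $\zld=+\infty$ when~\eqref{EqPrimal} is infeasible.

Progressive hedging (PH)~\cite{RW} applied directly to an SMIP yields valid bounds~\cite{Gade}, but these need not approach $\zld$. FW-PH applies PH to~\eqref{EqPrimal}, replacing each $C_s$ by the convex hull of the columns found so far. In each iteration a scenario solves at most $t_{max}$ MILPs, and the first of them contributes to a valid bound $\phi^k$. The main result of~\cite{FWPH} (Proposition~3 in the arXiv version) is that $\phi^k\to\zld$ if~\eqref{EqPrimal} is feasible and either $t_{max}\ge2$ or the initial hulls have a first-stage point in common. The proof waits until the hulls stop growing and then invokes the theory of PH. It does not allow a column to be deleted, so the quadratic programs (QPs) grow during the run. In the case $t_{max}=1$ used in practice, it also requires a feasible point of~\eqref{EqPrimal} in advance. Recent computational work still starts FW-PH from such a point~\cite{KLM}.

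Later methods avoid these requirements by changing the multiplier update. The method SDM-GS-ALM~\cite{SDMGS} permits deletion and arbitrary initialization, but it moves the multipliers only when a serious step condition holds. This is the device used by bundle methods with limited memory~\cite{Kiwiel,Rus}. Liao and Zheng~\cite{LZ} prove sublinear rates for a related method. Their linear rate assumes that the model approximates the dual function to within a quadratic error. Conditional gradient augmented Lagrangian methods with increasing penalties converge at the rate $O(k^{-1/2})$~\cite{YFC}. Gidel, Pedregosa and Lacoste-Julien~\cite{GPL} obtain a linear rate on polytopes using a strongly convex objective, a relative interior condition, away steps and a small dual step. For simplicial decomposition on a fixed objective, columns of zero weight can be deleted~\cite{Hoh}, and linear convergence survives~\cite{ZGU}. In FW-PH the objective changes in every iteration, and we will see that this classical rule can cycle.

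Our main contribution, Proposition~\ref{PropFixed}, is that the updates of FW-PH need no modification. For every fixed penalty, every $t_{max}\ge1$ and every initialization, the bounds, multipliers and first-stage iterates converge \emph{linearly} whenever~\eqref{EqPrimal} is feasible. This holds under arbitrary deletions, as long as a simple rule is allowed to protect $n+1$ columns per scenario. If~\eqref{EqPrimal} is infeasible, then $\phi^k\to+\infty$. No interior point or uniqueness assumption is made. Deleting nothing is allowed, so the result contains that of~\cite{FWPH}. The hulls need never stabilize in our setting, so the known linear convergence of PH on a fixed linear program does not apply.

The rate in Proposition~\ref{PropFixed} involves a Hoffman constant, which can be very large. Boland et al.\ asked how the penalty could be varied to improve the method, and our second contribution is a rule that removes this dependence. Each scenario maintains an $n\times n$ penalty matrix through rank-one updates and rescalings. Proposition~\ref{PropAdaptive} shows that the error in the best bound then decays like $\exp(-k/O(n^2m))$, for arbitrary compact sets $K_s$. Fast rates for adaptive penalties such as those in~\cite{ZJ} are asymptotic and use exact subproblem solutions. To our knowledge, no global linear rate depending only on the dimensions has been published for a method of PH type.

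For comparison, the ellipsoid method applied to~\eqref{EqDual} takes $O(n^2m^2\log(1/\epsilon))$ iterations. The best cutting plane methods~\cite{Vaidya,JLSW} take $O(nm\log(nm/\epsilon))$, but each iteration costs order $n^2m^2$ operations or more. For two-stage problems with fixed $n$, our rule matches their iteration count and lowers the arithmetic outside the scenario subproblems from cubic to quadratic in $m$. We do not improve the best total number of oracle calls for decomposable problems, which is nearly linear in $nm$ and is attained by the sampling-based method of Dong et al.~\cite{Dong}.

Section~\ref{Sec2} states FW-PH with column deletion and proves three lemmas that hold for every deletion rule. Section~\ref{Sec3} gives the protection rule and proves linear convergence. Section~\ref{Sec4} treats adaptive penalties. Section~\ref{Sec5} contains two examples on the limits of deletion, and Section~\ref{Sec6} lists open questions.

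\section{Progressive Hedging over Changing Sets of Columns}\label{Sec2}

\subsection{The FW-PH iteration}

Let $H$ be block diagonal with positive definite blocks $H_s\in\reals^{n\times n}$, and write $\norm{x}_H^2=x^\top Hx$. An unmarked norm is Euclidean. Let $\Pi_H$ be the projection onto $N$ in the norm $\norm{\cdot}_H$, so that $H(x-\Pi_Hx)\in N^\perp$. In the two-stage case, every block of $\Pi_Hx$ equals $(\sum_sH_s)^{-1}\sum_sH_sx_s$. A \emph{vertex column} is the column of an extreme point of $\conv(K_s)$. We abbreviate $x^k=x(u^k)$ for $k\ge1$.

\begin{algorithm}[H]
\caption{FW-PH with column deletion.}\label{AlgFWPH}
\begin{algorithmic}[1]
\State Input: $H$, $\alpha\in\reals$, $t_{max}\ge1$, $x^0\in\reals^{nm}$, $\mu^0\in N^\perp$, finite sets $V_s^0\subseteq C_s$
\State $z^0\gets\Pi_Hx^0$, \ $\mu^1\gets\mu^0+H(x^0-z^0)$
\For{$k=1,2,\dots$}
 \State $\widetilde\mu^k\gets\mu^k+\alpha(\mu^k-\mu^{k-1})$\label{LineFirst}
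 \For{$s\in\SC$}
  \State find a vertex column $\widehat u_s^k$ minimizing $\ell_s(\cdot,\widetilde\mu_s^k)$ over $C_s$
  \State $W_s^k\gets V_s^{k-1}\cup\{\widehat u_s^k\}\cup\{\text{at most $t_{max}-1$ further vertex columns}\}$
  \State $u_s^k\gets\argmin\{\ell_s(u_s,\mu_s^k)+\frac12\norm{x_s-z_s^{k-1}}_{H_s}^2:u_s\in\conv(W_s^k)\}$\label{LineQP}
 \EndFor
 \State $\phi^k\gets\ell(\widehat u^k,\widetilde\mu^k)$\label{LineLast}
 \State $z^k\gets\Pi_Hx^k$, \ $\mu^{k+1}\gets\mu^k+H(x^k-z^k)$
 \State choose the retained columns $V_s^k\subseteq W_s^k$, $s\in\SC$\label{LineDelete}
\EndFor
\end{algorithmic}
\end{algorithm}

The method of~\cite{FWPH} is the case $H_s=\rho p_sI$ and $V_s^k=W_s^k$, with the further columns generated by simplicial decomposition. Its multipliers are $\omega_s=\mu_s/p_s$. As observed there, $\widetilde\mu^k\in N^\perp$, and so $\phi^k=\phi(\widetilde\mu^k)\le\zld$.

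We measure progress by the residuals
\[
\Delta_0:=\norm{x^0-z^0}_H,\qquad \Delta_k:=\norm{x^k-z^{k-1}}_H,\qquad \eta_k:=(\Delta_k^2+\Delta_{k-1}^2)^{1/2}\quad(k\ge1).
\]
A finite set $V_s$ of columns \emph{covers} $(x_s,r_s)$ if $\conv(V_s)$ contains a point $(x_s,r_s')$ with $r_s'\le r_s$. A product $V=\prod_sV_s$ covers $u$ if each $V_s$ covers $u_s$. The covered points form a convex set. If $V_s$ covers a point, then so does a subset of at most $n+1$ columns. Indeed, minimizing $r_s'$ over the convex weights is a linear program with $n+1$ equations, and we may take the support of a basic optimal solution.

\subsection{Properties that hold for every deletion rule}

The substitution $x\mapsto H^{1/2}x$, $\mu\mapsto H^{-1/2}\mu$, $N\mapsto H^{1/2}N$ turns Algorithm~\ref{AlgFWPH} into the same algorithm with $H=I$. It preserves $\phi^k$, the residuals and covering. We therefore take $H=I$ in the lemmas and proofs of this section and the next. Write $\Pi=\Pi_I$ and $Q=I-\Pi$. Then
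\begin{equation}\label{EqSteps}
\mu^{k+1}-\mu^k=Qx^k,\qquad \Delta_k^2=\norm{\mu^{k+1}-\mu^k}^2+\norm{z^k-z^{k-1}}^2.
\end{equation}
Let $U_s$ be the finite set consisting of $V_s^0$ and all vertex columns, and let $U=\prod_sU_s$, so that $C=\conv(U)$. Choose $B$ with $\norm{x^0}\le B$, and with $\norm{x(u)}\le B$ and $|r(u)|\le B$ on $C$.

A \emph{constant} may depend on the problem, on $H$ and $\alpha$, and on the initial data. It may not depend on $k$, on $t_{max}$, or on the choices made during the run.

The first lemma is the usual one-step estimate for PH (compare~\cite{RW}), written for a comparison point that need not be feasible.

\begin{lemma}\label{LemStep}
Let $\lambda^k:=\mu^k+x^k-z^{k-1}$, and suppose that $W^k$ covers $u$. Then
\begin{equation}\label{EqOpt}
\ell(u^k,\lambda^k)\le\ell(u,\lambda^k).
\end{equation}
Moreover, for $z=\Pi x(u)$ and every $\mu\in N^\perp$,
\begin{multline}\label{EqEnergy}
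\norm{\mu^{k+1}-\mu}^2+\norm{z^k-z}^2+\Delta_k^2\\
\le\norm{\mu^k-\mu}^2+\norm{z^{k-1}-z}^2+2\big[\ell(u,\mu^{k+1})-\ell(u^k,\mu)\big].
\end{multline}
\end{lemma}
\begin{proof}
For $u\in\conv(W^k)$, inequality~\eqref{EqOpt} is the optimality condition of Line~\ref{LineQP}. Raising the costs $r_s$ preserves it. Since $\lambda^k=\mu^{k+1}+(z^k-z^{k-1})$, it can be written as
\[
\ell(u^k,\mu)+(\mu^{k+1}-\mu^k)^\top(\mu^{k+1}-\mu)+(z^k-z^{k-1})^\top(z^k-z)\le\ell(u,\mu^{k+1}).
\]
Apply $2a^\top b=\norm a^2+\norm b^2-\norm{a-b}^2$ to both inner products and use~\eqref{EqSteps}.
\end{proof}

The restriction of~\eqref{EqPrimal} to $\conv(W^k)$ may be infeasible in every iteration, and PH on an infeasible problem has divergent multipliers. The next lemma shows that one fresh column per iteration prevents this. It is a relative of the perceptron cycling theorem~\cite{BL}, and we give a direct proof.

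\begin{lemma}\label{LemBounded}
If~\eqref{EqPrimal} is feasible, then there is a constant $M$ with $\norm{\mu^k}\le M$ for all $k$. If~\eqref{EqPrimal} is infeasible, then $\phi^k=k\min_{u\in C}\norm{Qx(u)}^2+O(\sqrt k)$.
\end{lemma}
\begin{proof}
Let $\G=\{Qx(v):v\in U\}$ and $h(\mu)=\min_{g\in\G}\mu^\top g$. Problem~\eqref{EqPrimal} is feasible exactly when $0\in\conv(\G)$.

Write $u^k$ as a convex combination, with positive weights, of points $v\in W^k$. By~\eqref{EqOpt}, each such $v$ satisfies $\ell(v,\lambda^k)=\ell(u^k,\lambda^k)\le\ell(\widehat u^k,\lambda^k)$. We have $\norm{\lambda^k-\mu^k}\le2B$ and $\norm{\widetilde\mu^k-\mu^k}\le|\alpha|B$. Hence, for every $v'\in U$,
\[
\ell(v,\mu^k)\le\ell(\widehat u^k,\mu^k)+4B^2\le\ell(v',\mu^k)+(4+2|\alpha|)B^2.
\]
Put $\beta=(4+2|\alpha|)B^2+2B$. Since $\mu^k\in N^\perp$, the step $g^k:=\mu^{k+1}-\mu^k$ is a convex combination of points $g\in\G$ that each satisfy
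\begin{equation}\label{EqGreedy}
(\mu^k)^\top g\le h(\mu^k)+\beta.
\end{equation}

Suppose first that $0\in\conv(\G)$, so that $h\le0$. Consider the cone $Y=\{\pi:\pi^\top g\ge0\ \forall g\in\G\}$. Let $\pi^k$ be the point of $Y$ nearest to $\mu^k$, and let $d_k=\norm{\mu^k-\pi^k}$. Hoffman's theorem~\cite{Hoffman} states that the distance to the solution set of a consistent finite linear system is at most a fixed multiple of the largest constraint violation. It gives a constant $\chi>0$ with $h(\mu^k)\le-\chi d_k$. Using~\eqref{EqGreedy} and $(\pi^k)^\top g^k\ge0$, we obtain
\[
d_{k+1}^2\le\norm{\mu^k+g^k-\pi^k}^2\le d_k^2-2\chi d_k+2\beta+B^2.
\]
Thus $d_{k+1}\le d_k$ when $d_k\ge(2\beta+B^2)/(2\chi)$, while $d_{k+1}\le d_k+B$ always. So $d_k\le\bar d$ for a constant $\bar d$.

It remains to exclude a drift along $Y$. Let $F$ be the face of $\conv(\G)$ that has $0$ in its relative interior. Every $\pi\in Y$ is nonnegative on $F$ and zero at $0$, so it vanishes on $F$. Therefore, if $\mu_\perp^k$ is the component of $\mu^k$ orthogonal to the span of $F$, then $\norm{\mu^k-\mu_\perp^k}\le\bar d$.

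Let $b_k\in[0,1]$ be the total weight of the points outside $F$ in the convex combination for $g^k$. By~\eqref{EqGreedy}, these points satisfy $(\mu_\perp^k)^\top g\le\beta+\bar dB$. The points in $F$ do not change $\mu_\perp^k$. Hence
\[
\norm{\mu_\perp^{k+1}}^2\le\norm{\mu_\perp^k}^2+\beta'b_k,\qquad \beta':=2\beta+2\bar dB+B^2.
\]
Every face of a polytope is exposed, so there is a vector $e$ with $e^\top g=0$ on $F$ and $e^\top g\ge1$ on $\G\setminus F$. Then $b_k\le e^\top g^k=e^\top(\mu_\perp^{k+1}-\mu_\perp^k)$. Summation gives
\[
\norm{\mu_\perp^k}^2\le\norm{\mu_\perp^1}^2+\beta'\norm e\big(\norm{\mu_\perp^k}+\norm{\mu_\perp^1}\big).
\]
This bounds $\norm{\mu_\perp^k}$, and hence $\norm{\mu^k}$, by a constant.

Now suppose that $0\notin\conv(\G)$, and let $g^*$ be the point of least norm in $\conv(\G)$. Then $(g^*)^\top(g^k-g^*)\ge0$, and $(\mu^k)^\top(g^k-g^*)\le\beta$ by~\eqref{EqGreedy}. Consequently
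\[
\norm{\mu^{k+1}-(k+1)g^*}^2\le\norm{\mu^k-kg^*}^2+2\beta+4B^2,
\]
and so $\widetilde\mu^k=kg^*+O(\sqrt k)$. The claim follows because $|\phi-h|\le B$ on $N^\perp$, the function $h$ is $B$-Lipschitz, and $h(kg^*)=k\norm{g^*}^2$.
\end{proof}

The third lemma says that once the residual is small, any columns that cover the current iterate also represent an exact optimal solution.

\begin{lemma}\label{LemError}
Suppose that~\eqref{EqPrimal} is feasible. There are constants $c_1$, $\kappa\ge1$ and $\bar\eta>0$ such that the following hold for all $k\ge1$.
\begin{enumerate}
\item $|r(u^k)-\phi(\mu^{k+1})|\le c_1\eta_k$.
\item If $\eta_k\le\bar\eta$ and $P=\prod_sP_s\subseteq U$ covers $u^k$, then there are optimal solutions $u^*\in\conv(P)$ of~\eqref{EqPrimal} and $\mu^*$ of~\eqref{EqDual} with
\[
\norm{\mu^{k+1}-\mu^*}^2+\norm{z^k-x(u^*)}^2\le\kappa^2\eta_k^2.
\]
\end{enumerate}
\end{lemma}
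\begin{proof}
We have $\norm{\lambda^k-\mu^{k+1}}\le\eta_k$ and $\norm{\widetilde\mu^k-\mu^{k+1}}\le(1+|\alpha|)\eta_k$. Inequality~\eqref{EqOpt} and the optimality of $\widehat u^k$ at $\widetilde\mu^k$ give
\[
\phi(\mu^{k+1})\le\ell(u^k,\mu^{k+1})\le\ell(\widehat u^k,\mu^{k+1})+2B\eta_k\le\phi(\mu^{k+1})+2B(2+|\alpha|)\eta_k.
\]
Also $|\ell(u^k,\mu^{k+1})-r(u^k)|=|(\mu^{k+1})^\top Qx^k|\le M\eta_k$. This proves the first part.

For each of the finitely many nonempty products $P\subseteq U$, fix a description of $\conv(P)$ by linear inequalities. Consider the following linear system in $(u,\mu)$:
\begin{equation}\label{EqSystem}
u\in\conv(P),\quad \Pi\mu=0,\quad Qx(u)=0,\quad r(u)\le\ell(v,\mu)\ \ \forall v\in U.
\end{equation}
The last group of constraints says that $r(u)\le\phi(\mu)$, so every solution is a primal-dual optimal pair. If $P$ covers $u^k$, there is $u'\in\conv(P)$ with $x(u')=x^k$ and $r(u')\le r(u^k)$. By the first part and~\eqref{EqSteps}, the pair $(u',\mu^{k+1})$ violates each constraint of~\eqref{EqSystem} by at most $\max\{1,c_1\}\eta_k$.

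By Farkas' lemma, the largest violation of an inconsistent linear system is bounded away from zero. Since there are finitely many $P$, there is $\bar\eta>0$ such that~\eqref{EqSystem} is consistent whenever $\eta_k\le\bar\eta$ and $P$ covers $u^k$. Hoffman's theorem then gives a solution $(u^*,\mu^*)$ within distance $\kappa\eta_k$ of $(u',\mu^{k+1})$, with one constant $\kappa\ge1$ for all $P$. Finally, $\norm{z^k-x(u^*)}=\norm{\Pi(x^k-x(u^*))}\le\norm{x^k-x(u^*)}$.
\end{proof}

\section{The limited-memory FW-PH method}\label{Sec3}

Lemmas~\ref{LemStep} and~\ref{LemError} suggest what to keep. If an iterate has a small residual, we should hold on to columns that cover it until the residual has been halved. To make the residual small in the first place, we cover a running average of the iterates. Averaged columns also appear in aggregate subgradient methods~\cite{Kiwiel} and in the volume algorithm~\cite{BA}. Combining residual halving with an error bound is familiar from restarted methods for linear programming~\cite{AHLL}. Here the halving test affects only the storage, and the PH iteration is never restarted.

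Algorithm~\ref{AlgProtect} maintains an \emph{anchor} $a^k$, protected sets $P_s^k$ that cover it, and the index $j$ of the latest \emph{record} iteration. Initially $j=0$ and $a^0=0$.

\begin{algorithm}[H]
\caption{Protection rule, used in Line~\ref{LineDelete} of Algorithm~\ref{AlgFWPH}.}\label{AlgProtect}
\begin{algorithmic}[1]
\If{($k\le2j$ and $\eta_k\le\eta_j/2$) or ($k>2j$ and $\eta_k\le k^{-1/5}$)}
 \State $j\gets k$, \ $\theta_k\gets1$ \Comment{record}
\ElsIf{$k\le2j$}
 \State $\theta_k\gets0$ \Comment{hold}
\Else
 \State $\theta_k\gets(k-2j)^{-1/2}$ \Comment{average}
\EndIf
\State $a^k\gets(1-\theta_k)a^{k-1}+\theta_ku^k$
\For{$s\in\SC$}
 \If{$\theta_k=0$}
  \State $P_s^k\gets P_s^{k-1}$
 \Else
  \State choose $P_s^k\subseteq W_s^k$ that covers $a_s^k$, with $|P_s^k|\le n+1$
 \EndIf
 \State choose any $V_s^k$ with $P_s^k\subseteq V_s^k\subseteq W_s^k$
\EndFor
\end{algorithmic}
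\end{algorithm}

The rule is well defined. We have $\theta_1=1$, and for $k\ge2$ the set $W^k\supseteq P^{k-1}$ covers both $a^{k-1}$ and $u^k$, and hence $a^k$. The only global quantity that the rule uses is the residual, which FW-PH already computes for its stopping test. If $V_s^k=W_s^k$, the rule has no effect on the iterates and serves only in the analysis.

\begin{lemma}\label{LemRecords}
Suppose that~\eqref{EqPrimal} is feasible. Every record $j$ satisfies $\eta_j\le j^{-1/5}$. There is a constant $T_1$ such that, if $j$ is a record or $j=0$, the next record occurs no later than iteration $4\max\{j,T_1\}$.
\end{lemma}
\begin{proof}
The first claim follows by induction, since $\frac12j^{-1/5}\le k^{-1/5}$ for $k\le2j$.

For the second, let $T\ge3$ and suppose that none of the iterations $j+1,\dots,2j+T$ is a record. Write $k=2j+i$, so that $\theta_k=i^{-1/2}$ for $1\le i\le T$. The anchor is then the convex combination
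\[
a^k=\sum_{l=1}^iw_lu^{2j+l},\qquad w_l=l^{-1/2}\prod_{l'=l+1}^i\big(1-l'^{-1/2}\big).
\]
The weights are nondecreasing in $l$, because $w_l/w_{l+1}=(\sqrt{l+1}-1)/\sqrt l\le1$. With $w_0=0$, summation by parts and Lemma~\ref{LemBounded} give
\begin{equation}\label{EqAnchor}
\norm{Qx(a^k)}=\Big\|\sum_{l=1}^i(w_l-w_{l-1})(\mu^{k+1}-\mu^{2j+l})\Big\|\le\frac{2M}{\sqrt i}.
\end{equation}

Put $E_k=\norm{\mu^{k+1}}^2+\norm{z^k-\Pi x(a^k)}^2$, which lies in $[0,M^2+4B^2]$. Note that
\[
z^k-\Pi x(a^k)=(1-\theta_k)\big(z^k-\Pi x(a^{k-1})\big).
\]
For $i\ge2$, apply~\eqref{EqEnergy} with $u=a^{k-1}$ and $\mu=0$, and use~\eqref{EqAnchor}. This yields
\[
\Delta_k^2\le E_{k-1}-E_k+2\big[r(a^{k-1})-r(u^k)\big]+\frac{4M^2}{\sqrt{i-1}}.
\]
Multiply by $\theta_k$ and sum over $2\le i\le T$. The cost terms telescope, since $\theta_k[r(a^{k-1})-r(u^k)]=r(a^{k-1})-r(a^k)$. The terms $\theta_k(E_{k-1}-E_k)$ sum to at most $E_{2j+1}$, since $\theta_k\le1$ is decreasing and $E_k\ge0$. Thus
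\[
\frac1{\sqrt T}\sum_{i=2}^T\Delta_{2j+i}^2\le M^2+4B^2+4B+4M^2(1+\log T).
\]
On the other hand, $\eta_{2j+i}>(2j+T)^{-1/5}$ for $1\le i\le T$, because no record occurs. If $T\ge2j$, it follows that, for a constant $c_2$,
\[
(T-2)(2T)^{-2/5}\le\sum_{i=3}^T\eta_{2j+i}^2\le2\sum_{i=2}^T\Delta_{2j+i}^2\le c_2\sqrt T\,(1+\log T).
\]
The left side grows like $T^{3/5}$, so this fails for all $T\ge T_1$, where $T_1\ge3$ is a constant integer. Taking $T=\max\{2j,T_1\}$ shows that a record occurs by iteration $2j+T\le4\max\{j,T_1\}$.
\end{proof}

We can now prove the main result.

\begin{proposition}\label{PropFixed}
Let Algorithm~\ref{AlgFWPH} be run with any $H$, any $\alpha\in\reals$, any $t_{max}\ge1$ and any initial data, and let the retained columns be chosen as in Algorithm~\ref{AlgProtect}. Then $\lim_{k\to\infty}\phi^k=\zld$. More precisely:
\begin{enumerate}
\item If~\eqref{EqPrimal} is feasible, there are constants $c_0$ and $T$, and optimal solutions $u^\infty$ of~\eqref{EqPrimal} and $\mu^\infty$ of~\eqref{EqDual}, such that for all $k\ge1$,
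\[
(\zld-\phi^k)+|r(u^k)-\zld|+\norm{x^k-x(u^\infty)}+\norm{\mu^k-\mu^\infty}\le c_0\,2^{-k/T}.
\]
\item If~\eqref{EqPrimal} is infeasible, then $\phi^k=kd^2+O(\sqrt k)$, where $d>0$ is the distance from $x(C)$ to $N$ in the norm $\norm{\cdot}_H$.
\end{enumerate}
\end{proposition}
\begin{proof}
The second part is contained in Lemma~\ref{LemBounded}. For the first, set
\[
T=\lceil12\kappa^2\rceil,\qquad k_0=\max\{T,\,T_1,\,\bar\eta^{-5}\}.
\]
By Lemma~\ref{LemRecords}, there are infinitely many records, and the first record $j_0\ge k_0$ satisfies $j_0\le4k_0$.

Let $j\ge j_0$ be a record, and let $j'$ be the next one. Then $\eta_j\le j^{-1/5}\le\bar\eta$, and $P^j$ covers $a^j=u^j$. Let $(u^*,\mu^*)$ be the optimal pair that Lemma~\ref{LemError} provides for $P^j$ at iteration $j$. Put $k'=\min\{j',j+T\}$, so that $k'\le2j$.

The iterations strictly between $j$ and $k'$ are hold iterations. Hence $W^k\supseteq P^{k-1}=P^j$ for $j<k\le k'$, and~\eqref{EqEnergy} applies with $(u,\mu)=(u^*,\mu^*)$. Its last term is nonpositive, because
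\[
\ell(u^*,\mu^{k+1})=\zld=\phi(\mu^*)\le\ell(u^k,\mu^*).
\]
Summation gives $\sum_{k=j+1}^{k'}\Delta_k^2\le\kappa^2\eta_j^2$, and therefore
\begin{equation}\label{EqHalving}
\sum_{k=j+1}^{k'}\eta_k^2\le(2\kappa^2+1)\eta_j^2\le3\kappa^2\eta_j^2.
\end{equation}
If $j'>j+T$, the left side has $T$ terms, each strictly larger than $\eta_j^2/4$. This contradicts~\eqref{EqHalving}. So $j'\le j+T\le2j$, and the definition of a record gives $\eta_{j'}\le\eta_j/2$. By~\eqref{EqHalving}, we also have $\eta_k\le2\kappa\eta_j$ for $j\le k\le j'$. Since $\eta_{j_0}\le1$, we conclude that
\[
\eta_k\le4\kappa\,2^{-(k-j_0)/T}\qquad(k\ge j_0).
\]
As $j_0\le4k_0$ and $\eta_k\le3B$ always, there is a constant $c_3$ with $\eta_k\le c_32^{-k/T}$ for all $k\ge1$.

By~\eqref{EqSteps}, the sequences $\mu^k$ and $z^k$ converge at this rate to limits $\mu^\infty\in N^\perp$ and $z^\infty\in N$. Since $\norm{x^k-z^k}\le\eta_k$, the sequence $x^k$ converges to $z^\infty$ at the same rate. Let $u^\infty\in C$ be a limit point of $u^k$. Then $x(u^\infty)=z^\infty$, and $r(u^\infty)=\phi(\mu^\infty)$ by the first part of Lemma~\ref{LemError}. So $u^\infty$ and $\mu^\infty$ are optimal. Finally, $\phi$ is $B$-Lipschitz, which gives
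\[
\zld-\phi^k\le B\norm{\widetilde\mu^k-\mu^\infty},\qquad |r(u^k)-\zld|\le c_1\eta_k+B\norm{\mu^{k+1}-\mu^\infty}.\qedhere
\]
\end{proof}

With $V_s^k=W_s^k$, Proposition~\ref{PropFixed} shows that the original method needs neither a common initial point nor a second MILP. With $V_s^k=P_s^k$ and $t_{max}=1$, every QP after the first iteration has at most $n+2$ columns. The constants $c_0$ and $T$ are the same in both cases.

\section{FW-PH with adaptive penalties}\label{Sec4}

In this section the sets $K_s$ may be any nonempty compact sets over which linear functions can be minimized. Let $D>0$ satisfy $\norm{x_s-x_s'}\le D$ for any two columns $(x_s,r_s),(x_s',r_s')\in C_s$ and all $s$. We take $\alpha=0$ and write $H_s=(A_s^\top A_s)^{-1}$.

Each scenario changes its penalty in two ways. A \emph{dilation} lowers the penalty along the difference of its last two solutions. This is the update of Shor's $r$-algorithm~\cite{Shor} (see also~\cite{BLO,GL}), applied to a single block. A \emph{reset} raises the whole penalty of the scenario once its multiplier steps have accumulated to unit length. Similar uses of accumulated movement to enlarge a step size appear in~\cite{HO,IHC}. The comparison of determinants with norms in the proof follows the analysis of rescaling algorithms~\cite{DVZ}. The new ingredient is a potential that is a sum over scenarios and grows only linearly with the distance to a solution. Together with the resets, it permits steps of relative length of order $1/n$, whatever the number of scenarios.

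\begin{algorithm}[H]
\caption{FW-PH with adaptive penalties.}\label{AlgAdaptive}
\begin{algorithmic}[1]
\State Input: $R>0$, $\mu^1\in N^\perp$, $z^0\in N$, $t_{max}\ge1$, finite sets $V_s^0\subseteq C_s$
\State $\sigma\gets1/(1000n)$; \ $A_s\gets(m/R)I$ and $w_s\gets0$ for $s\in\SC$
\For{$k=1,2,\dots$}
 \State $H_s\gets(A_s^\top A_s)^{-1}$ for $s\in\SC$
 \State run Lines~\ref{LineFirst}--\ref{LineLast} of Algorithm~\ref{AlgFWPH} with $\alpha=0$ and any penalty $\rho_kH$, $\rho_k>0$
 \State $z^k\gets\Pi_Hx^k$, \ $\nu_k\gets\norm{x^k-z^k}_H$
 \State \textbf{if} $\ell(u^k,\mu^k)-\phi^k>\sigma\nu_k/32$ \textbf{then} $u^k\gets\widehat u^k$ and recompute $z^k$, $\nu_k$\label{LineTest}
 \State \textbf{if} $\nu_k=0$ \textbf{then} stop
 \State $\tau_k\gets\sigma/\nu_k$, \ $\mu^{k+1}\gets\mu^k+\tau_kH(x^k-z^k)$\label{LineMult}
 \For{$s\in\SC$}
  \State $w_s\gets w_s+A_s(\mu_s^{k+1}-\mu_s^k)$\label{LineDrift}
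  \If{$k\ge2$ and $\delta_s^k:=x_s^k-x_s^{k-1}\ne0$} \Comment{dilation}
   \State $\gamma_s^k\gets\frac18\min\{\sigma,\ \min\{\tau_k,\tau_{k-1}\}\norm{\delta_s^k}_{H_s}\}$
   \State $e\gets A_s^{-\top}\delta_s^k/\norm{\delta_s^k}_{H_s}$, \ $A_s\gets(I+\gamma_s^kee^\top)A_s$
  \EndIf
  \State \textbf{if} $\norm{w_s}\ge1$ \textbf{then} $A_s\gets A_s/8$, \ $w_s\gets0$ \Comment{reset}
  \State choose any $V_s^k\subseteq W_s^k$
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

We set $\gamma_s^k=0$ when no dilation occurs. After Line~\ref{LineTest} we always have
\begin{equation}\label{EqEps}
0\le\varepsilon^k:=\ell(u^k,\mu^k)-\phi^k\le\sigma\nu_k/32.
\end{equation}
If the algorithm stops, then $u^k$ is feasible for~\eqref{EqPrimal} and $r(u^k)=\phi^k$, so $\phi^k=\zld$.

Line~\ref{LineTest} requires no further MILP and never suppresses the multiplier update. By its optimality condition, the QP solution satisfies
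\[
\ell(u^k,\mu^k)-\phi^k\le\rho_k\norm{x^k-z^{k-1}}_H\norm{x(\widehat u^k)-z^{k-1}}_H.
\]
So if $\rho_k\norm{x(\widehat u^k)-z^{k-1}}_H\le\sigma/64$, it is accepted whenever $\norm{x^k-z^{k-1}}_H\le2\nu_k$. The analysis uses only $u^k\in C$ and~\eqref{EqEps}, which is why no column needs protection. In the two-stage case, the work outside the scenario subproblems is $O(mn^2+n^3)$ per iteration, since $A_s^{-1}$ and $H_s$ change only by rank-one updates and scalings.

Let $A_s^k$ be the matrix at the start of iteration $k$. Write $\norm{\cdot}_k$ for the corresponding norm $\norm{\cdot}_H$ or $\norm{\cdot}_{H_s}$. For a run of $\bar k$ complete iterations, let $J$ be the total number of resets, and put $\Gamma_k=\sum_s\gamma_s^k$ and $\Gamma=\sum_{k\le\bar k}\Gamma_k$.

\begin{lemma}\label{LemPotential}
Let $\bar\mu\in N^\perp$ and $\varrho:=R^{-1}\sum_s\norm{\bar\mu_s-\mu_s^1}$. Then
\begin{equation}\label{EqRegret}
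\sum_{k=1}^{\bar k}\tau_k\big(\phi(\bar\mu)-\phi^k\big)+\frac J4\le2m\varrho+\frac9{16}\sigma^2\bar k+12\sigma\Gamma.
\end{equation}
\end{lemma}
\begin{proof}
In terms of the current values of $A_s$, $\mu_s$ and $w_s$, define
\[
\xi_s=A_s(\bar\mu_s-\mu_s)+w_s,\qquad \Psi_s=2\norm{\xi_s}-w_s^\top\xi_s+\tfrac12\norm{w_s}^2.
\]
The scaled steps $d_s^k=A_s^k(\mu_s^{k+1}-\mu_s^k)$ satisfy $\sum_s\norm{d_s^k}^2=\tau_k^2\nu_k^2=\sigma^2$. Hence $\norm{w_s}\le1+\sigma\le3/2$ at all times, and
\begin{equation}\label{EqPsi}
\Psi_s\ge\tfrac12\norm{\xi_s}+\tfrac12\norm{w_s}^2\ge0.
\end{equation}
Initially $\sum_s\Psi_s=2m\varrho$. Define the nonnegative numbers
\[
G_s^k=\ell_s(u_s^k,\bar\mu_s)-\phi_s(\bar\mu_s),\qquad \varepsilon_s^k=\ell_s(u_s^k,\mu_s^k)-\phi_s(\mu_s^k),
\]
and let $G^k=\sum_sG_s^k$. Note that $\varepsilon^k=\sum_s\varepsilon_s^k$. We bound the effect of each kind of update.

\emph{Multiplier update.} Lines~\ref{LineMult} and~\ref{LineDrift} together leave $\xi_s$ unchanged and add $d_s^k$ to $w_s$. So $\Psi_s$ changes by
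\[
-(d_s^k)^\top A_s^k(\bar\mu_s-\mu_s^k)+\tfrac12\norm{d_s^k}^2=-\tau_k(x_s^k-z_s^k)^\top(\bar\mu_s-\mu_s^k)+\tfrac12\norm{d_s^k}^2.
\]
Since $z^k$ is orthogonal to $\bar\mu-\mu^k$, the sum of these changes over $s$ is
\begin{equation}\label{EqChange1}
-\tau_k\big(G^k+\phi(\bar\mu)-\phi^k-\varepsilon^k\big)+\sigma^2/2.
\end{equation}

\emph{Dilation.} Write $\delta=\delta_s^k$ and $\gamma=\gamma_s^k$. The vector $w_s$ is unchanged, and $\xi_s$ moves a distance $\gamma|\delta^\top(\bar\mu_s-\mu_s^{k+1})|/\norm\delta_k$. The affine function $f=\ell_s(u_s^k,\cdot)-\ell_s(u_s^{k-1},\cdot)$ has gradient $\delta$ and satisfies
\[
f(\bar\mu_s)=G_s^k-G_s^{k-1},\qquad f(\mu_s^k)\le\varepsilon_s^k,\qquad f(\mu_s^{k-1})\ge-\varepsilon_s^{k-1}.
\]
The operator norm of $A_s^k(A_s^{k-1})^{-1}$ is at most $2$. Therefore
\[
|f(\mu_s^{k+1})-f(\mu_s^k)|\le\sigma\norm\delta_k,\qquad |f(\mu_s^k)-f(\mu_s^{k-1})|\le2\sigma\norm\delta_k.
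\]
It follows that
\[
|\delta^\top(\bar\mu_s-\mu_s^{k+1})|=|f(\bar\mu_s)-f(\mu_s^{k+1})|\le G_s^k+G_s^{k-1}+\varepsilon_s^k+\varepsilon_s^{k-1}+3\sigma\norm\delta_k.
\]
The function $\Psi_s$ is $4$-Lipschitz in $\xi_s$, and $\gamma/\norm\delta_k\le\min\{\tau_k,\tau_{k-1}\}/8$. So the dilations of iteration $k\ge2$ increase $\sum_s\Psi_s$ by at most
\begin{equation}\label{EqChange2}
\tfrac12\tau_k(G^k+\varepsilon^k)+\tfrac12\tau_{k-1}(G^{k-1}+\varepsilon^{k-1})+12\sigma\Gamma_k.
\end{equation}

\emph{Reset.} In terms of the values just before the reset, the new value of $\Psi_s$ is $\frac14\norm{\xi_s-w_s}\le\frac14\norm{\xi_s}+\frac14\norm{w_s}$. Since $\norm{w_s}\ge1$, inequality~\eqref{EqPsi} shows that $\Psi_s$ decreases by at least $1/4$.

Now add all the changes. The terms $G^k$ in~\eqref{EqChange2} are absorbed by those in~\eqref{EqChange1}. The terms $\varepsilon^k$ contribute at most $2\tau_k\varepsilon^k\le\sigma^2/16$ for each $k$, by~\eqref{EqEps}. The final potential is nonnegative, and~\eqref{EqRegret} follows.
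\end{proof}

Call an iteration $k<\bar k$ \emph{steady} if it contains no reset and $\Gamma_{k+1}\le\sigma/128$. Such an iteration improves the bound by more than its share of the right side of~\eqref{EqRegret}.

\begin{lemma}\label{LemSteady}
If iteration $k$ is steady, then $\tau_k(\phi^{k+1}-\phi^k)\ge\frac{13}{16}\sigma^2$.
\end{lemma}
\begin{proof}
Let $\delta=x^{k+1}-x^k$. Every $\gamma_s^{k+1}$ is smaller than $\sigma/8$, so it equals $\frac18\min\{\tau_k,\tau_{k+1}\}\norm{\delta_s}_{k+1}$. Hence
\[
\norm\delta_{k+1}\le\sum_s\norm{\delta_s}_{k+1}=\frac{8\Gamma_{k+1}}{\min\{\tau_k,\tau_{k+1}\}}\le\frac{\max\{\nu_k,\nu_{k+1}\}}{16}.
\]
Since iteration $k$ has no reset, $\norm\cdot_{k+1}\le\norm\cdot_k\le(1+\sigma)\norm\cdot_{k+1}$. In particular,
\[
\nu_{k+1}\le\norm{x^{k+1}-z^k}_{k+1}\le\nu_k+\norm\delta_{k+1}.
\]
These inequalities give $\norm\delta_{k+1}\le\nu_k/15$, and so $\norm\delta_k\le\nu_k/8$ and $\nu_{k+1}\le2\nu_k$. Using $\phi^k\le\ell(u^{k+1},\mu^k)$ and~\eqref{EqEps}, we obtain
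\begin{align*}
\phi^{k+1}-\phi^k&\ge(\mu^{k+1}-\mu^k)^\top(x^k-z^k+\delta)-\varepsilon^{k+1}\\
&\ge\sigma\nu_k-\sigma\norm\delta_k-\sigma\nu_{k+1}/32\ \ge\ \tfrac{13}{16}\sigma\nu_k.\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{PropAdaptive}
Let the sets $K_s$ be nonempty and compact. Let $\bar\mu\in N^\perp$ be arbitrary, and put $\varrho=R^{-1}\sum_s\norm{\bar\mu_s-\mu_s^1}$. If Algorithm~\ref{AlgAdaptive} completes $\bar k\ge10^6n^2m(1+16\varrho)$ iterations, then
\[
\max_{k\le\bar k}\phi^k\ \ge\ \phi(\bar\mu)-RD\exp\Big(-\frac{\bar k}{2\cdot10^6\,n^2m}\Big).
\]
In particular, $\sup_k\phi^k=\zld$ for every $R>0$, whether or not the supremum in~\eqref{EqDual} is attained. If~\eqref{EqDual} has an optimal solution with $\varrho\le1$ and $0<\epsilon\le1/2$, then the best bound is within $\epsilon RD$ of $\zld$ after $O(n^2m\log(1/\epsilon))$ iterations.
\end{proposition}
\begin{proof}
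Let $g=\phi(\bar\mu)-\max_{k\le\bar k}\phi^k$. We may assume that $g>0$. Put
\[
\Theta=\sum_{k\le\bar k}\tau_k,\qquad X=\log\Big(1+\frac{RD\Theta}{8m}\Big).
\]

We first bound $\Gamma$. A dilation adds the matrix $\gamma_s^k\,e(\delta_s^k)^\top/\norm{\delta_s^k}_k$ to $A_s$, and this matrix has operator norm at most $\tau_kD/8$. A reset decreases the norm of $A_s$. So the final matrices have norm at most $m/R+D\Theta/8=(m/R)\exp(X)$. A dilation multiplies $\det A_s$ by $1+\gamma_s^k$, and a reset divides it by $8^n$. Therefore
\[
\sum_{k,s}\log(1+\gamma_s^k)-nJ\log8\le nmX.
\]
We have $\log(1+\gamma)\ge\gamma/1.001$ for $0\le\gamma\le\sigma$, and $\log8<2.08$. Since $\sigma n=10^{-3}$,
\begin{equation}\label{EqGamma}
\sigma\Gamma\le10^{-3}\,(1.01\,mX+2.1\,J).
\end{equation}

Next we show that $X$ is large. At least $\bar k-1-J-128\Gamma/\sigma$ iterations are steady. Since $g>0$, every term of the sum in~\eqref{EqRegret} is positive. By Lemma~\ref{LemSteady} and $\phi(\bar\mu)\ge\phi^{k+1}$, the term of a steady iteration is at least $\frac{13}{16}\sigma^2$. Substituting in~\eqref{EqRegret} gives
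\[
\tfrac14\sigma^2\bar k+\big(\tfrac14-\sigma^2\big)J\le2m\varrho+\sigma^2+116\,\sigma\Gamma.
\]
By~\eqref{EqGamma}, $116\,\sigma\Gamma\le mX/8+0.244\,J$, and $0.244<\frac14-\sigma^2$. The assumption on $\bar k$ says that $\sigma^2\bar k\ge m(1+16\varrho)$, which implies $2m\varrho+\sigma^2\le\sigma^2\bar k/8$. Hence
\begin{equation}\label{EqX}
\sigma^2\bar k\le mX.
\end{equation}

Finally, we use~\eqref{EqRegret} once more. By~\eqref{EqGamma}, $12\sigma\Gamma\le mX/64+J/4$. Together with $2m\varrho\le\sigma^2\bar k/8$ and~\eqref{EqX}, this gives
\[
\Theta g\le\big(\tfrac18+\tfrac9{16}+\tfrac1{64}\big)mX\le mX.
\]
Since $\Theta=8m(\exp(X)-1)/(RD)$ and $X\le2\sinh(X/2)$, we conclude that
\[
g\le\frac{RD}8\cdot\frac X{\exp(X)-1}\le RD\exp(-X/2)\le RD\exp\Big(-\frac{\sigma^2\bar k}{2m}\Big).
\]
This is the stated bound. The remaining claims follow because $\bar\mu$ is arbitrary, $\phi^k\le\zld$ for all $k$, and the algorithm stops only when $\phi^k=\zld$.
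\end{proof}

In the scaling of~\cite{FWPH}, the condition $\varrho\le1$ reads $\sum_sp_s\norm{\bar\omega_s-\omega_s^1}\le R$, so no reciprocal of a probability enters the bound. For a given absolute accuracy, overestimating $R$ costs only a logarithm. Unlike Proposition~\ref{PropFixed}, this result concerns the best bound found so far and not the latest one.

\section{Examples}\label{Sec5}

We give two examples for Algorithm~\ref{AlgFWPH} with a fixed penalty. Both have two scenarios, zero costs, $\alpha=0$ and $\zld=0$. We identify a column with its $x$-part and write $e_i$ for the unit vectors.

The first example shows that deleting the columns of zero weight is unsafe, even when the initial hulls have a common point. Let $n=2$, $t_{max}=1$ and $H_1=H_2=2I$, and let both scenarios have the feasible points $\{\pm e_1,\pm e_2\}$. These are the points $(y_1+y_2-1,\,y_1-y_2)$ with $y\in\{0,1\}^2$. On $N^\perp$ we have $\phi(\mu)=-2\norm{\mu_1}_\infty$. Start from $x^0=0$, $V_1^0=V_2^0=\{\pm e_2\}$ and $\mu_1^0=-\mu_2^0=(1,-3)$. We break ties so that scenario~2 is always the negative of scenario~1. Then $z^k=0$, and the QP of scenario~1 minimizes $(\mu_1^k)^\top x+\norm x^2$.

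In iteration~1, the MILP and the QP both return $e_2$. So $-e_2$ is deleted and $\mu_1^2=(1,-1)$. In iteration~2, the MILP may return $e_2$ again, which gives $\mu_1^3=(1,1)$ and $V_1^2=\{e_2\}$. In iteration~3, it may return $-e_1$. The QP solution is then $-e_1$, because the gradient $(-1,1)$ at this point has the same inner product with $-e_1$ and $e_2$. Thus $\mu_1^4=(-1,1)$ and $V_1^3=\{-e_1\}$, which is the previous state rotated by a right angle. With ties broken in the same way, the method cycles, and $\phi^k=-2$ for all $k\ge2$.

The second example shows that no rule storing only vertex columns can work with $n$ columns per QP. Let scenario~1 have the feasible points $e_1,\dots,e_n$ and $-\sum_ie_i$, and let scenario~2 have only the point $0$. Take $H=I$. Let $b>0$ be the distance from $0$ to the boundary of the simplex of scenario~1, so that $\phi(\mu)\le-b\norm{\mu_1}$. If $W_1^k$ consists of at most $n$ vertices, then $x_1^k$ lies on that boundary, and
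\[
\norm{\mu_1^{k+1}-\mu_1^k}=\tfrac12\norm{x_1^k}\ge b/2.
\]
Hence $\min\{\phi^k,\phi^{k+1}\}\le-b^2/4$, and $\phi^k$ does not converge to $\zld$. The number $n+2$ in Section~\ref{Sec3} is therefore within one of the best possible.

\section{Conclusions and future work}\label{Sec6}

With one MILP per scenario and an unconditional multiplier update, FW-PH converges to the Lagrangian dual bound from every initialization. The convergence is linear whenever that bound is finite, and it survives the deletion of all but $n+1$ suitably chosen columns per scenario. With adaptive penalty matrices and a normalized multiplier step, the best bound converges at a linear rate that depends only on $n$ and $m$, provided that an optimal multiplier exists. This second result does not need polyhedral scenario sets.

The results are theoretical, and we have not tested either rule numerically. The constants in Algorithm~\ref{AlgAdaptive} were chosen to simplify the proof and are too conservative for direct use. Three questions remain. The first is whether QPs with $n+1$ columns can suffice at a fixed penalty. The second is whether the factor $n^2m$ in Proposition~\ref{PropAdaptive} can be reduced. Our proof allows any subspace $N$, and in two-stage problems the low dimension of $N$ may permit a much weaker dependence on $m$. The third is how the results change when the MILPs are solved inexactly or asynchronously.

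\end{document}
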